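# A Centralised Storage Device with Few Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $L$ clients who upload descriptions of a discrete memoryless source to a storage device, so that each client can later recover the whole source. The device is a fixed Boolean circuit whose gates we count; the clients' own computation is unrestricted. We determine the exact region of upload rates, storage rate and gates per source symbol. The converse allows arbitrary gates of unbounded fan-in, yet one layer of two-input XOR gates is optimal, and one set of uploads is optimal for all storage rates at once. When the uploads are unconstrained and a saving is possible, every saved bit costs $L-1$ gates precisely for the sources in Ong and Timo's class $\mathcal P^*$. We also determine the region for every tree of devices, where one gate per stored bit always suffices; this fails on a network that is not a tree. Finally, for the finite-field multiway relay channel with a schedule fixed in advance, we determine the region of source-channel rate, airtimes and collision time.

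## I. Introduction

A *centralised storage system* holds the correlated data of several clients in such a way that any client can recover everything from the stored bits and its own data. Ong and Timo [1] studied a "dumb" device, which keeps what it is given, alongside a relay that adds its users' signals. A device that can add may store less than one that cannot. We ask how much it must compute for each bit that it saves, in the following setup:

- $L\ge2$ clients observe an arbitrary discrete memoryless source, and each uploads a function of its own data.
- The device passes the uploads through a Boolean circuit and stores the outputs. Every gate has unit cost.

The two extremes are known. With no gates, the optimal storage rate $r_\Sigma^*$ is the omniscience rate of Csiszár and Narayan [2], [1, Thm. 4]. With unlimited processing, it falls to the largest conditional entropy of the source given one client's data [3], [4]. The latter result bins the uploads at random, and it does not count gates.

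The gate-free problem has a well-developed theory. Chan and Zheng [5] expressed $r_\Sigma^*$ through partitions, and Milosavljevic et al. [6] treated constraints on individual rates. The relevant partitions were studied by Narayanan [7] and used for clustering by Chan et al. [8]. Similar expressions govern the reinforcement of graphs [9] and of secret-key capacity [10]. Our proofs use the uncrossing method common to this literature, and Appendix E is modelled on degree-constrained graph augmentation [11].

Coding operations have been minimised for multicast by Bhattad et al. [12], and encoding nodes by Langberg et al. [13]. Pairwise addition is a standard relaying strategy for independent messages [14], [15]. To our knowledge, the gate cost of storing correlated data has not been determined before.

In Section II, we give the exact trade-off between uploads, storage and gates. A counting argument shows that a certain number of stored bits must be gate outputs. The main work is to show that each of them can be the XOR of just two uploaded bits, whatever the source and the upload rates.

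We show in Section III that the class $\mathcal P^*$ of [1] has an operational meaning: its sources are those for which a saved bit is most expensive.

In Section IV, the uploads travel through a tree of devices with rate-limited links. We again find the exact region, and the gate count stays below a bound that does not depend on the tree.

Finally, in Section V, we return to the noisy relay channel of [1]. For fixed schedules, the gate formula also gives the least time for which users must transmit simultaneously.

## II. Optimal Gate Rate

### A. Notation

Let $\Omega:=\{1,\dots,L\}$ and $T^{\mathrm c}:=\Omega\setminus T$. For a vector $\mathbf x$, write $x(T):=\sum_{\ell\in T}x_\ell$. Let $a^+:=\max\{a,0\}$. Logarithms are binary, and all rates are non-negative.

We will repeatedly use *uncrossing*. Suppose that a set function $\sigma$ is submodular and non-negative on nonempty sets, and call a nonempty set on which it vanishes a *zero*. If two zeros intersect, then their union and intersection are zeros. Hence the maximal zeros are pairwise disjoint, and so are the minimal ones.

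### B. Source model

Let $(W_1,\dots,W_L)\sim p$ take values in finite alphabets. Client $\ell$ observes the component $\mathbf W_\ell$ of $m$ iid copies. Define

$$h(T):=H(W_{T^{\mathrm c}}|W_T),\qquad s_{\min}:=\max_{\ell}h(\{\ell\}).$$

The function $h$ is supermodular and non-increasing, and $h(\Omega)=0$. As in [1], let $\mathcal R(p)$ be the set of rate tuples $\mathbf r$ with

$$r(T^{\mathrm c})\ge h(T),\qquad\forall\ T\ne\emptyset .$$

The optimal storage rate of a dumb device is $r^*_\Sigma=\min\{r(\Omega):\mathbf r\in\mathcal R(p)\}$ [1, Thm. 4].

### C. Device model and codes

In an *$m$-code*, client $\ell$ uploads a binary string $f_\ell(\mathbf W_\ell)$ of fixed length. The device is an acyclic circuit that may depend on $p$ and $m$. Each gate computes an arbitrary one-bit function of any number of uploaded bits and earlier gate outputs. Wires and fan-out are free.

The stored string $M$ is a fixed list of uploaded bits and gate outputs. Client $\ell$ estimates $\mathbf W_\Omega$ from $(\mathbf W_\ell,M)$, and $\mathsf P_{\mathrm e}$ is the probability that some client errs. The encoders and decoders are unrestricted.

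**Definition 1.** A code *meets $(\mathbf r,s,\gamma)$ within $\epsilon$* if $\mathsf P_{\mathrm e}\le\epsilon$, client $\ell$ uploads at most $m(r_\ell+\epsilon)$ bits, at most $m(s+\epsilon)$ bits are stored, and there are at most $m(\gamma+\epsilon)$ gates. The tuple is *achievable* if such a code exists for every $\epsilon>0$.

### D. The achievable region

Define

$$\Gamma(\mathbf r,s):=\max\Big[\sum_{j=1}^k h(T_j)-(k-1)s-r(D)\Big],\tag{1}$$

where the maximum is over $k\ge1$ and disjoint nonempty sets $T_1,\dots,T_k\subseteq\Omega$, and $D:=(T_1\cup\dots\cup T_k)^{\mathrm c}$. The choice $T_1=\Omega$ shows that $\Gamma\ge0$. If $\mathbf r\in\mathcal R(p)$, then no term with $k=1$ is positive.

**Theorem 1.** *The tuple $(\mathbf r,s,\gamma)$ is achievable if and only if*

$$\mathbf r\in\mathcal R(p),\qquad s\ge s_{\min},\qquad\gamma\ge\Gamma(\mathbf r,s).$$

*Every such tuple is achievable with a single layer of two-input XOR gates.*

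*Proof:* See Appendix A for the converse. Achievability follows from Theorem 2 below. ∎

### E. Folding

Our circuits use one operation. For a nonempty $K\subseteq\Omega$, a *bundle of type $K$* consists of one uploaded bit from each client in $K$. To *fold* a bundle $(u_1,\dots,u_k)$ is to replace it by

$$(u_1\oplus u_2,\ u_2\oplus u_3,\ \dots,\ u_{k-1}\oplus u_k).$$

This saves one bit and costs $k-1$ gates. A bundle of size one is simply discarded.

**Definition 2.** A *plan* consists of upload rates $\mathbf z$ and weights $y_K\ge0$, one for each nonempty $K$, such that $\sum_{K\ni\ell}y_K\le z_\ell$ for all $\ell$. Its *rank function* is

$$\rho(S):=z(S)-\sum_{K\subseteq S}y_K .$$

The plan is *decodable* if $\rho(T^{\mathrm c})\ge h(T)$ for all $T\ne\emptyset$.

The rank function of any plan is non-decreasing and submodular.

**Lemma 1.** *Fix a decodable plan and $\epsilon>0$. Let client $\ell$ upload $\lceil m(z_\ell+\epsilon)\rceil$ bits, and form $\lfloor my_K\rfloor$ bundles of each type $K$, all disjoint. If the device folds every bundle and stores the result together with the unbundled bits, then there are encoders and decoders with $\mathsf P_{\mathrm e}\to0$ as $m\to\infty$.*

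*Proof:* See Appendix B. ∎

The next theorem says that the device can shrink its contents gradually, without consulting the clients, and remain optimal throughout. Let $s_{\max}(\mathbf r)$ be the least $s\ge s_{\min}$ with $\Gamma(\mathbf r,s)=0$.

**Theorem 2.** *Fix $\mathbf r\in\mathcal R(p)$ and $\epsilon>0$. For all large $m$, there are encoders of total rate at most $s_{\max}(\mathbf r)+\epsilon$, and an ordered list of disjoint bundles, with the following property. For every $s\ge s_{\min}$, folding an initial segment of the list gives a code that meets $(\mathbf r,s,\Gamma(\mathbf r,s))$ within $\epsilon$.*

*Proof:* See Appendix C. ∎

## III. $\mathcal P^*$ — The Costliest Sources to Compress

Now remove the upload constraints, and let $\gamma^*(s)$ be the optimal gate rate at storage rate $s\ge s_{\min}$. When every $r_\ell$ is large, only terms with $D=\emptyset$ matter in (1). Therefore

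$$\gamma^*(s)=\max_{\Pi}\Big[\sum_{T\in\Pi}h(T)-(|\Pi|-1)s\Big],\tag{2}$$

where $\Pi$ ranges over all partitions of $\Omega$.

This function first vanishes at $s=r_\Sigma^*$, which recovers the formula of [5]. By Theorem 2, the whole curve is attained with total upload rate $r_\Sigma^*$, the least that any code can use. Its slopes are integers: where $\Pi$ is the unique maximiser, a further saved bit costs $|\Pi|-1$ gates.

Let $\|\mathbf h(p)\|:=\sum_\ell h(\{\ell\})$. Recall from [1] that $p\in\mathcal P^*$ if some $\mathbf r\in\mathcal R(p)$ satisfies $r(\{\ell\}^{\mathrm c})=h(\{\ell\})$ for every $\ell$. An equivalent condition on partitions appears in secret-key agreement [16].

**Corollary 1.** *For $s_{\min}\le s<r_\Sigma^*$,*

$$r_\Sigma^*-s\ \le\ \gamma^*(s)\ \le\ (L-1)(r_\Sigma^*-s).$$

*At any such $s$, the upper bound holds with equality if and only if $p\in\mathcal P^*$. In that case $\gamma^*(s)=\|\mathbf h(p)\|-(L-1)s$.*

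*Proof:* The term of $\Pi$ in (2) equals its value at $r_\Sigma^*$, which is at most zero, plus $(|\Pi|-1)(r_\Sigma^*-s)$. This gives the upper bound. Since $\gamma^*$ is positive to the left of $r_\Sigma^*$, some term with $|\Pi|\ge2$ vanishes at $r^*_\Sigma$. This gives the lower bound.

The upper bound is attained if and only if the term of the partition into singletons vanishes at $r_\Sigma^*$, that is, $(L-1)r_\Sigma^*=\|\mathbf h(p)\|$. For $\mathbf r\in\mathcal R(p)$, summing the constraints $r(\{\ell\}^{\mathrm c})\ge h(\{\ell\})$ gives $(L-1)r(\Omega)\ge\|\mathbf h(p)\|$. Equality holds if and only if all $L$ constraints are equalities. Minimising over $\mathbf r$ completes the proof. ∎

By [1, Thm. 3], every balanced source lies in $\mathcal P^*$. The next two sources are Examples 3 and 4 of [1]; all the $G$'s are independent uniform bits.

**Example 1.** Let $W_1=(G_1,G_{12},G_{13})$, $W_2=(G_2,G_{12},G_{23})$ and $W_3=(G_3,G_{13},G_{23})$. Then $s_{\min}=3$, $r^*_\Sigma=9/2$ and $\gamma^*(s)=9-2s$ between these rates. Each saved bit costs two gates.

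**Example 2.** Let $W_1=G_1$, $W_2=(G_2,G_{23})$ and $W_3=(G_3,G_{23})$. Then $s_{\min}=3$, $r^*_\Sigma=4$ and $\gamma^*(s)=4-s$ between these rates. Each saved bit costs one gate, and storing $(G_2,G_3,G_1\oplus G_{23})$ is optimal at $s=3$.

For sources that are Markov on a tree, the optimal partitions come from thresholding the edges [8], and (2) becomes a water-filling formula.

**Example 3.** Suppose that $p$ factorises along a tree with edge set $\mathcal E$, and put $\lambda:=H(W_\Omega)-s$. Then, for $s\ge s_{\min}$,

$$\gamma^*(s)=\sum_{\{i,j\}\in\mathcal E}\big(\lambda-I(W_i;W_j)\big)^+ .$$

To see this, write the term of $\Pi$ as $(|\Pi|-1)\lambda-\Delta$, where $\Delta:=\sum_{T\in\Pi}H(W_T)-H(W_\Omega)$. Root the tree, and expand all entropies by the chain rule in order of depth. Every client contributes a non-negative amount to $\Delta$. The first member of each block, other than the root, contributes its mutual information with its parent. This proves "$\le$". Equality holds for the components left after deleting the edges with $I(W_i;W_j)<\lambda$.

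## IV. Trees of Devices

### A. Problem setup

Suppose that the clients are the leaves of a rooted tree in which every internal node has at least two children. We identify each node with the set $B$ of clients below it.

Node $B$ sends at most $m(q_B+\epsilon)$ bits to its parent, and the string sent by the root $\Omega$ is stored. Every internal node is a circuit, and $\gamma$ now counts the gates of the whole tree. Achievability of $(\mathbf q,\gamma)$ is otherwise as in Definition 1.

A *cover* of $S$ is a family of disjoint nodes whose union contains $S$.

### B. The achievable region

**Theorem 3.** *The tuple $(\mathbf q,\gamma)$ is achievable if and only if there is an $\mathbf x\ge\mathbf 0$ such that, for every $T\neq\emptyset$ and every cover $\mathcal B$ of $T^{\mathrm c}$,*

$$\sum_{B\in\mathcal B}\big(q_B-x(B\cap T)\big)\ge h(T)\qquad\text{and}\qquad\gamma+x(T^{\mathrm c})\ge h(T).\tag{3}$$

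*It suffices to use two-input XOR gates whose inputs are uploaded bits and whose outputs are stored.*

*Proof:* See Appendix D. ∎

Here $x_\ell$ is the rate at which client $\ell$'s bits reach storage unprocessed. Taking $\mathbf x=\mathbf 0$ gives the next result.

**Corollary 2.** *If the link rates $\mathbf q$ of a tree are achievable with any finite gate rate, then they are achievable with $\gamma=s_{\min}\le q_\Omega$.*

Thus one gate per stored bit suffices, however many bottlenecks the data must pass. Example 1 shows that the bound can be attained. The next example shows that the tree assumption is needed.

**Example 4.** Two clients each have two uniform bits per source symbol, all independent, so $s_{\min}=2$. Both clients upload to a central node, which sends the same string $Q$ to two outer nodes. Outer node $\ell$ also receives an upload from client $\ell$, and it stores $M_\ell$. Every one of these strings has rate one. This is the reversed butterfly network.

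Write the data as $(a_1,a_2)$ and $(b_1,b_2)$. The code $Q=a_1\oplus b_1$, $M_1=Q\oplus a_2$, $M_2=Q\oplus b_2$ works with three gates.

No code does better. Given $\mathbf W_2$, the string $M_2$ is a function of $Q$. Fano's inequality therefore shows that

$$H(Q,M_1|\mathbf W_2),\qquad H(Q,M_2|\mathbf W_1),\qquad H(M_1,M_2|\mathbf W_\ell)$$

are all at least $2m-o(m)$. Hence only $o(m)$ bits of $Q$ can be repetitions or copies of uploaded bits. Likewise, only $o(m)$ bits of $M_\ell$ can be repetitions, copies of bits of $Q$, or copies of client $\ell$'s upload. Each of the three nodes needs $m-o(m)$ gates, so the optimal gate rate is $3>s_{\min}$.

## V. Beyond Storage: An Application to the Multiway Relay Channel

### A. Problem setup

We use the channel and the $(m,n)$-codes of [1]. Over a finite field $\mathcal F$, the relay observes $U=X_1\oplus\dots\oplus X_L\oplus Z$ and sends $V$, and user $\ell$ observes $Y_\ell=V\oplus N_\ell$. The noises are memoryless and independent of each other and of the source. The relay acts on its past observations, and each user acts on its data and its past observations. Every user must recover $\mathbf W_\Omega$. Put

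$$C_0:=\log|\mathcal F|-H(Z),\qquad C_\ell:=\min\{C_0,\ \log|\mathcal F|-H(N_\ell)\},\qquad\Psi:=\max_\ell\frac{h(\{\ell\})}{C_\ell},$$

and assume that every $C_\ell>0$.

We equip each code with a *schedule* $A_1,\dots,A_n\subseteq\Omega$, fixed in advance. Users outside $A_t$ must send $0$ at time $t$. A time with $|A_t|\ge2$ is a *collision*.

The tuple $(\kappa,\mathbf a,\chi)$ is *achievable* if, for every $\epsilon>0$, some code has $\mathsf P_{\mathrm e}\le\epsilon$, length $n\le m(\kappa+\epsilon)$, at most $m(\chi+\epsilon)$ collisions, and each user $\ell$ scheduled at most $m(a_\ell+\epsilon)$ times. We call $a_\ell$ the *airtime* of user $\ell$.

### B. Optimal airtimes and collision time

**Theorem 4.** *Put $\mathbf r:=C_0\mathbf a$ and $s:=C_0\kappa$. The tuple $(\kappa,\mathbf a,\chi)$ is achievable if and only if*

1. *$\kappa\ge\Psi$ and $\mathbf r\in\mathcal R(p)$;*
2. *$C_0\chi\ge\Gamma(\mathbf r,s)$; and*
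3. *either $\Gamma(\mathbf r,s)=0$ or $r(\Omega)\ge s+\Gamma(\mathbf r,s)$.*

*No more than two users ever need to be scheduled together.*

*Proof:* See Appendix E. ∎

Without airtime limits, the least collision time at source-channel rate $\kappa\ge\Psi$ is $\gamma^*(C_0\kappa)/C_0$. For $p\in\mathcal P^*$, this equals $\big(\|\mathbf h(p)\|/C_0-(L-1)\kappa\big)^+$.

In particular, the optimal source-channel rate is $\Psi$ for every source. This is shown for $\mathcal P^*$ in [1] and left open there in general. That equality alone needs only a combination of linear computation codes [17] with Tuncel's decoder [18]. The contribution of Theorem 4 is the exact cost, in airtime and collisions, of each rate.

## VI. Summary and Conclusions

Theorem 1 gives the number of gates that a storage device needs at all upload and storage rates, and Theorem 2 attains it by progressive folding. The class $\mathcal P^*$ marks the largest cost per saved bit. Theorems 3 and 4 show that sums of two terms remain optimal on trees of devices and on the finite-field relay channel with a fixed schedule.

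All of these results require every client to recover the whole source, and none charges for the clients' computation. Example 4 shows that general networks can need more gates than stored bits. Their optimal gate rate remains open.

## Appendix A: Converse of Theorem 1

Take a code that meets $(\mathbf r,s,\gamma)$ within $\epsilon\le1/2$. Call an uploaded bit *plain* if it is itself stored, and let $mx_\ell$ be the number of plain bits of client $\ell$. For $T\ne\emptyset$,

$$mh(T)-m\eta\ \overset{\text a}{\le}\ H(M|\mathbf W_T)\ \overset{\text b}{\le}\ m\min\big\{r(T^{\mathrm c})+L\epsilon,\ \ s+\epsilon-x(T),\ \ \gamma+\epsilon+x(T^{\mathrm c})\big\},\tag{4}$$

where $\eta\to0$ as $\epsilon\to0$.

Notes on (4):

a. Any client in $T$ can decode from $(\mathbf W_T,M)$, so Fano's inequality applies.

b. Given $\mathbf W_T$, the string $M$ is determined by each of the following: the uploads of $T^{\mathrm c}$; the stored bits other than the plain bits of $T$; the gate outputs together with the plain bits of $T^{\mathrm c}$.

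Let $\epsilon\to0$ along a sequence on which $\mathbf x$ converges. We obtain $\mathbf r\in\mathcal R(p)$ and

$$\mathbf 0\le\mathbf x\le\mathbf r,\qquad s-x(T)\ge h(T),\qquad\gamma+x(T^{\mathrm c})\ge h(T),\qquad\forall\ T\ne\emptyset.\tag{5}$$

In particular, $s\ge s_{\min}$. The next lemma completes the converse.

**Lemma 2.** *Conditions (5) imply $\gamma\ge\Gamma(\mathbf r,s)$.*

*Proof:* Add the last inequality of (5) for $T_1$ to the middle one for each of $T_2,\dots,T_k$. This gives $\gamma+(k-1)s+x(D)\ge\sum_jh(T_j)$, and $x(D)\le r(D)$. ∎

## Appendix B: Proof of Lemma 1

Assign to each sequence $\mathbf w_\ell$ an independent, uniformly distributed upload. Suppose that $\mathbf w$ and $\mathbf w'$ differ exactly in the components $S$, where $\emptyset\ne S\ne\Omega$. The difference of their uploads is uniform on the positions belonging to $S$ and zero elsewhere.

The stored strings agree if and only if this difference vanishes on the unbundled positions and is constant on every bundle. The constant must be zero unless the bundle's type lies inside $S$. The probability of agreement is therefore

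$$2^{\sum_{K\subseteq S}\lfloor my_K\rfloor-\sum_{\ell\in S}\lceil m(z_\ell+\epsilon)\rceil}\le2^{-m(\rho(S)+\epsilon)}\le2^{-m(h(S^{\mathrm c})+\epsilon)}.$$

Call $\mathbf w$ *typical* if $\Pr(\mathbf w_S|\mathbf w_{S^{\mathrm c}})\ge2^{-m(h(S^{\mathrm c})+\epsilon/2)}$ for every $S$. The source is typical with probability tending to one. At most $2^{m(h(S^{\mathrm c})+\epsilon/2)}$ typical sequences share a given $\mathbf w_{S^{\mathrm c}}$.

Each client looks for the unique typical sequence consistent with its own data and $M$. A competitor differs from the source on a set $S$ that excludes this client. By the union bound, the average error probability is at most $o(1)+2^L2^{-m\epsilon/2}$, and some choice of encoders does at least as well. ∎

## Appendix C: Proof of Theorem 2

### A. A growing plan

Choose a coordinatewise maximal $\mathbf x$ subject to $\mathbf 0\le\mathbf x\le\mathbf r$ and $x(T)\le s_{\min}-h(T)$ for all $T\ne\emptyset$. The zero vector satisfies these constraints, so $\mathbf x$ exists.

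Start from $\mathbf y=\mathbf 0$. We will increase the weights continuously, one at a time. At each moment put

$$s:=s_{\min}+\sum_Ky_K,\qquad z_\ell:=x_\ell+\sum_{K\ni\ell}y_K,$$

and

$$\begin{aligned}\sigma(T)&:=s_{\min}-h(T)-x(T)-\sum_Ky_K\,(|K\cap T|-1)^+\\&\phantom{:}=s-h(T)-z(T)-\sum_{K\subseteq T^{\mathrm c}}y_K.\end{aligned}\tag{6}$$

The first line shows that $\sigma$ is submodular. Call its zeros *tight*, and call client $\ell$ *open* if $z_\ell<r_\ell$. We maintain two invariants:

(i) $\mathbf z\le\mathbf r$, and $\sigma(T)\ge0$ for all $T\neq\emptyset$.

(ii) There are disjoint tight sets $T_1,\dots,T_k$, with $k\ge1$, that together contain every open client. Each of them meets every $K$ with $y_K>0$.

Both hold initially. If some client is open, the maximality of $\mathbf x$ places every open client in a tight set, and we take the maximal tight sets. If none is open, then $x(\Omega)=r(\Omega)\ge s_{\min}$, so $\Omega$ is tight.

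By (ii) and (6), we have $z(T_j)=s-h(T_j)$ for each $j$, and $z(D)=r(D)$ on the remaining clients. Hence

$$\sigma(\Omega)=s-z(\Omega)=\sum_{j=1}^kh(T_j)-(k-1)s-r(D).\tag{7}$$

### B. One step

Suppose that $\sigma(\Omega)>0$. Enlarge each $T_j$ to a maximal tight set and remove duplicates. While $k>1$, remove any $T_j$ that has no open client. These changes preserve (ii). If $k=1$, then (7) is at most zero because $\mathbf r\in\mathcal R(p)$. So $k\ge2$, and every $T_j$ has an open client.

Form $K$ by choosing one open client from each $T_j$. By uncrossing, every tight set contains at most one member of $K$. Increasing $y_K$ lowers $\sigma$ only on sets that contain at least two members of $K$. We can therefore increase $y_K$ by a positive amount, and we do so for as long as (i) permits. Each $T_j$ stays tight and meets $K$, so (ii) holds throughout.

The step ends when a client ceases to be open, or when a set containing two members of $K$ becomes tight. In the second case, two of the $T_j$ merge at the next step. Neither $k$ nor the number of open clients ever increases. After finitely many steps, therefore, $\sigma(\Omega)=0$.

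### C. The code

Let $(\bar{\mathbf z},\bar{\mathbf y})$ and $\bar s$ be the final values, so that $\bar z(\Omega)=\bar s$. By (6),

$$0\le\sigma(T)=\bar z(T^{\mathrm c})-\sum_{K\subseteq T^{\mathrm c}}\bar y_K-h(T),\qquad\forall\ T\ne\emptyset .$$

Thus the final plan is decodable, and $\bar{\mathbf z}\le\mathbf r$. Apply Lemma 1 with a sufficiently small $\epsilon$, and list the bundles in the reverse of the order in which their weight was added. The clients can decode after any partial folding, because the fully folded string is a function of the partially folded one.

For $s\in[s_{\min},\bar s]$, let $\mathbf z^s$ be the value of $\mathbf z$ at the moment when the running storage rate was $s$. Fold the bundles that correspond to the weight added after that moment. This weight totals $\bar s-s$, so the storage rate is $s$. The gate rate is

$$\big(\bar z(\Omega)-z^s(\Omega)\big)-(\bar s-s)=s-z^s(\Omega).$$

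By (7), this is at most $\Gamma(\mathbf r,s)$. Rounding affects only a bounded number of bundles. For $s>\bar s$, fold nothing.

It remains to identify $\bar s$. By (6), $z^s(T)\le s-h(T)$ for all $T\ne\emptyset$. So (5) holds with $\mathbf x=\mathbf z^s$ and $\gamma=s-z^s(\Omega)$, and Lemma 2 gives

$$s-z^s(\Omega)=\Gamma(\mathbf r,s).\tag{8}$$

The left side is positive for $s<\bar s$, because every bundle has at least two bits, and it is zero at $\bar s$. Hence $\bar s=s_{\max}(\mathbf r)$. ∎

## Appendix D: Proof of Theorem 3

### A. Converse

Call an uploaded bit *plain* if some stored bit traces back to it without passing through a gate, and define $\mathbf x$ as in Appendix A. A plain bit occupies a position on every link from its client to storage.

Given $\mathbf W_T$, the string $M$ is a function of the strings sent by the nodes in a cover of $T^{\mathrm c}$. In the string sent by $B$, at least $mx(B\cap T)$ positions are functions of $\mathbf W_T$. Step (a) of (4) now gives the first inequality of (3) in the limit. The second follows exactly as in Appendix A.

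### B. A preliminary lemma

**Lemma 3.** *Let $\phi$ be supermodular with $\phi(\Omega)=0$. Suppose that $q_B\ge0$ for every node, and that $\sum_{B\in\mathcal B}q_B\ge\phi(T)$ for every $T\ne\emptyset$ and every cover $\mathcal B$ of $T^{\mathrm c}$. Then there is a plan with $z_\ell=q_{\{\ell\}}$ such that $\rho(B)\le q_B$ for every node $B$ and $\rho(T^{\mathrm c})\ge\phi(T)$ for every $T\ne\emptyset$.*

*Proof:* We process the internal nodes one at a time, children before parents. Leaves and processed nodes are *done*; the other nodes, including the current node $A$, are *pending*.

A *cut* is a pair $(T,\mathcal B)$, where $T\ne\emptyset$ and $\mathcal B$ is a possibly empty family of disjoint pending nodes. Writing $E$ for the union of $\mathcal B$, define its *slack* by

$$\sigma(T,\mathcal B):=\sum_{B\in\mathcal B}q_B+\rho\big((T\cup E)^{\mathrm c}\big)-\phi(T).$$

Call a plan with $z_\ell=q_{\{\ell\}}$ *admissible* if

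- every $K$ with $y_K>0$ lies inside $A$ or inside a done node;
- $\rho(B)\le q_B$ for every done node; and
- every cut has non-negative slack.

At the first node, $\mathbf y=\mathbf 0$ is admissible: add singletons to $\mathcal B$ to make it a cover of $T^{\mathrm c}$, and use the hypothesis.

The admissible plans form a compact set. Choose one that minimises $\rho(A)$ and, subject to this, minimises $\sum_K|K|y_K$. We will show that $\rho(A)\le q_A$. The plan is then admissible at the next node. Once the root is done, the cuts $(T,\emptyset)$ give the lemma.

Each $K$ with $y_K>0$ lies inside or outside any given pending node. Hence $\rho$ is additive across any partition of $\Omega$ generated by pending nodes.

Call a cut *low* if $E\cap A=\emptyset$. Any other cut has $A\subseteq E$. Call $T$ *tight* if some low cut $(T,\mathcal B)$ has zero slack. The cut $(\Omega,\emptyset)$ shows that $\Omega$ is tight.

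*Step 1: Intersecting tight sets have a tight intersection.* Let $(T_1,\mathcal B_1)$ and $(T_2,\mathcal B_2)$ be low cuts of zero slack with $T_1\cap T_2\neq\emptyset$. Any two nodes are nested or disjoint. So the members of the two families, counted with multiplicity, can be regrouped into families $\mathcal B'$ and $\mathcal B''$ of disjoint nodes with unions $E_1\cup E_2$ and $E_1\cap E_2$. We claim that

$$\sigma(T_1,\mathcal B_1)+\sigma(T_2,\mathcal B_2)\ge\sigma(T_1\cap T_2,\mathcal B')+\sigma(T_1\cup T_2,\mathcal B'').$$

The $q$-terms agree, and the $\phi$-terms obey the inequality by supermodularity. Split the $\rho$-terms over the four regions defined by $E_1$ and $E_2$:

- Outside $E_1\cup E_2$, the inequality is the submodularity of $\rho$.
- On $E_2\setminus E_1$, it reads $\rho((E_2\setminus E_1)\setminus T_1)\ge\rho((E_2\setminus E_1)\setminus(T_1\cup T_2))$, which holds by monotonicity. The region $E_1\setminus E_2$ is symmetric.
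- On $E_1\cap E_2$, all terms vanish.

Both cuts on the right therefore have zero slack, and both are low.

*Step 2: If $T$ is a minimal tight set, $K\subseteq A$ and $y_K>0$, then $|K\cap T|\le1$.* Suppose that $i\neq j$ both lie in $K\cap T$. Move a small weight from $K$ to $K\setminus\{i\}$. This does not increase $\rho$ anywhere, and it leaves $\rho(A)$ unchanged.

A cut $(T',\mathcal B)$ loses slack only if it is low, $i\in T'$ and $j\notin T'$. Such a cut has positive slack, since otherwise $T\cap T'$ would be a smaller tight set. The new plan is thus admissible, and it has a smaller value of $\sum_K|K|y_K$. This is a contradiction.

*Step 3: $\rho(A)\le q_A$.* Suppose not. Let $T$ be a minimal tight set, and let $(T,\mathcal B)$ be a low cut of zero slack. The cut $(T,\mathcal B\cup\{A\})$ has slack $q_A-\rho(A\setminus T)\ge0$. Therefore

$$0<\rho(A)-\rho(A\setminus T)=z(A\cap T)-\sum_{\substack{K\subseteq A\\K\cap T\ne\emptyset}}y_K=\sum_{\ell\in A\cap T}\Big(z_\ell-\sum_{K\ni\ell}y_K\Big),$$

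where the last equality uses Step 2. So some client in $A\cap T$ has $\sum_{K\ni\ell}y_K<z_\ell$.

Choose one such client for every minimal tight set, and let $K^*\subseteq A$ be the resulting set. It meets every tight set. Increasing $y_{K^*}$ lowers the slack only of low cuts $(T',\mathcal B)$ with $T'\cap K^*=\emptyset$, and these have positive slack. A small increase is therefore admissible. It lowers $\rho(A)$, which is a contradiction. ∎

### C. Achievability

Let $\mathbf x$ satisfy (3). Taking $T=\Omega$ and $\mathcal B=\{B\}$ shows that $x(B)\le q_B$. Define

$$\phi(T):=h(T)-x(T^{\mathrm c}),\qquad q'_B:=q_B-x(B)\ \ (B\ne\Omega),\qquad q'_\Omega:=\min\{q_\Omega-x(\Omega),\gamma\}.$$

For a cover of $T^{\mathrm c}$, we have $\sum_Bx(B)=\sum_Bx(B\cap T)+x(T^{\mathrm c})$. Hence (3) gives the hypothesis of Lemma 3 for $\phi$ and $\mathbf q'$.

Let $(\mathbf z',\mathbf y)$ be the resulting plan, with rank function $\rho'$. The plan $(\mathbf z'+\mathbf x,\mathbf y)$ has rank function $\rho=\rho'+x$. It is decodable, and $\rho(B)\le q_B$ for every node.

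Apply Lemma 1, and fold each bundle of type $K$ at the smallest node containing $K$. Forward everything else unchanged. Node $B$ then sends at rate $\rho(B)$, up to terms that vanish with $\epsilon$. The gate rate is

$$\sum_K(|K|-1)y_K\le z'(\Omega)-\sum_Ky_K=\rho'(\Omega)\le\gamma .\qquad∎$$

## Appendix E: Proof of Theorem 4

### A. Converse

Let $\mathbf N$ collect all the downlink noise. For $T\ne\emptyset$, and with $\eta\to0$ as $\epsilon\to0$,

$$\begin{aligned}mh(T)-m\eta&\overset{\text a}{\le}I(\mathbf W_{T^{\mathrm c}};\mathbf U|\mathbf W_T,\mathbf N)\\&\overset{\text b}{=}\sum_{t=1}^n\big(H(U_t|U^{t-1},\mathbf W_T,\mathbf N)-H(Z)\big)\\&\overset{\text c}{\le}C_0\,\big|\{t:A_t\not\subseteq T\}\big|.\end{aligned}\tag{9}$$

Notes on (9):

a. Every user's observations are functions of $(\mathbf U,\mathbf N)$, so Fano's inequality applies.

b. All inputs at time $t$ are determined by $(U^{t-1},\mathbf W_\Omega,\mathbf N)$, and $Z_t$ is independent of these variables.

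c. Every summand is at most $C_0$. If $A_t\subseteq T$, the conditioning determines all the inputs, and the summand is zero.

Each downlink output has entropy at least $H(N_\ell)$ given the source and the earlier outputs. So Fano's inequality also gives $mh(\{\ell\})-m\eta\le n(\log|\mathcal F|-H(N_\ell))$. Together with (9), this proves $\kappa\ge\Psi$.

For nonempty $A$, let $\tau_A$ be the limit of $C_0|\{t:A_t=A\}|/m$ along a subsequence of codes. Then

$$\sum_A\tau_A\le s,\qquad\sum_{A\ni\ell}\tau_A\le r_\ell,\qquad\sum_{|A|\ge2}\tau_A\le C_0\chi,\qquad\sum_{A\not\subseteq T}\tau_A\ge h(T)\quad\forall\ T\neq\emptyset.\tag{10}$$

The second and fourth inequalities give $\mathbf r\in\mathcal R(p)$.

Put $x_\ell:=\tau_{\{\ell\}}$, $\gamma:=\sum_{|A|\ge2}\tau_A$ and $s':=x(\Omega)+\gamma\le s$. Then (5) holds with $s'$ in place of $s$. Lemma 2 gives $\gamma\ge\Gamma(\mathbf r,s')\ge\Gamma(\mathbf r,s)$, which proves condition 2.

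If $\Gamma(\mathbf r,s)>0$, then a maximiser in (1) has $k\ge2$, so $\Gamma(\mathbf r,s')\ge\Gamma(\mathbf r,s)+s-s'$. Hence

$$r(\Omega)\ge x(\Omega)+2\gamma=s'+\gamma\ge s+\Gamma(\mathbf r,s),$$

which proves condition 3.

### B. A pairwise schedule

Assume conditions 1–3, and note that $s\ge C_0\Psi\ge s_{\min}$. We construct a solution of (10) supported on singletons and pairs. If $\Gamma(\mathbf r,s)=0$, take $\tau_{\{\ell\}}=\bar z_\ell$ from Appendix C and use no pairs.

Otherwise fix $\tau_{\{\ell\}}=z^s_\ell$. For non-negative pair weights, define

$$d_\ell:=r_\ell-\sum_{A\ni\ell}\tau_A,\qquad\sigma(T):=s-h(T)-\sum_{A\subseteq T}\tau_A,$$

$$\theta(T):=\sigma(T)+d(T^{\mathrm c})-\sigma(\Omega)=r(T^{\mathrm c})-h(T)-\sum_{\substack{A\subseteq T^{\mathrm c}\\|A|=2}}\tau_A .$$

Both $\sigma$ and $\theta$ are submodular. Maximise the total pair weight subject to $\mathbf d\ge\mathbf 0$ and to $\sigma,\theta\ge0$ on nonempty sets. Zero pair weights are feasible, by Appendix C and $\mathbf r\in\mathcal R(p)$.

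Call the zeros of $\sigma$ *tight* and those of $\theta$ *critical*. The set $\Omega$ is critical. We need two further facts:

- Every user with $d_\ell>0$ lies in a tight set. This holds at zero pair weights by invariant (ii) of Appendix C, and tight sets remain tight.
- $d(\Omega)\ge2\sigma(\Omega)$. At zero pair weights this is condition 3, by (8). Adding pair weight lowers both sides equally.

Suppose that $\sigma(\Omega)>0$. Every critical set $T$ then has

$$d(T)=d(\Omega)-\sigma(\Omega)+\sigma(T)>0.$$

We will find users $i\ne j$ with $d_i,d_j>0$ such that $\{i,j\}$ meets every critical set and lies in no tight set. Then $\tau_{\{i,j\}}$ can be increased, which contradicts maximality.

*Case 1: There is only one minimal critical set.* Choose $i$ in it with $d_i>0$, and let $T$ be the maximal tight set containing $i$. Since $\theta(T)\ge0$, we have $d(T^{\mathrm c})\ge\sigma(\Omega)>0$. Choose $j\in T^{\mathrm c}$ with $d_j>0$.

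*Case 2: There are two minimal critical sets $T_1\ne T_2$.* They are disjoint. With $D:=(T_1\cup T_2)^{\mathrm c}$, adding $\theta(T_1)=\theta(T_2)=0$ gives

$$\sigma(T_1)+\sigma(T_2)+d(\Omega)+d(D)=2\sigma(\Omega)\le d(\Omega).$$

So $T_1$ and $T_2$ are tight and $d(D)=0$. There is no third minimal critical set, because it would lie in $D$. Choose $i\in T_1$ and $j\in T_2$ with $d_i,d_j>0$. If a tight set contained both, its union $T$ with $T_1$ and $T_2$ would be tight, and $\theta(T)=-\sigma(\Omega)<0$. This is impossible.

Hence $\sigma(\Omega)=0$. It follows that $\sum_A\tau_A=s$, that the pairs have total weight $\Gamma(\mathbf r,s)$ by (8), and that $\sum_{A\not\subseteq T}\tau_A=h(T)+\sigma(T)\ge h(T)$. Thus (10) holds.

### C. The code

We use the standard fact that linear codes over $\mathcal F$ achieve every rate below $C_0$ on the channel $U=X\oplus Z$, with vanishing maximal error probability; see [14], [17].

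Add a small $\epsilon$ to each singleton weight. For every $A$ with $\tau_A>0$, each user in $A$ maps its data to $\mathcal F^{k_A}$ by an independent, uniformly random function, where $k_A:=\lceil m\tau_A/\log|\mathcal F|\rceil$. These users send their images simultaneously, using the same linear code of length $\lceil m(\tau_A/C_0+\epsilon)\rceil$. The relay decodes the sum of the images.

Let $Q(\mathbf W_\Omega)$ be the list of all these sums. The relay assigns an independent uniform codeword of length $n=\lceil m(\kappa+\epsilon)\rceil$ to each possible list, and it broadcasts the codeword of the decoded list. As in [18], user $\ell$ seeks the unique typical $\mathbf w'$ such that $\mathbf w'_\ell=\mathbf W_\ell$ and $\mathbf Y_\ell$ differs from the codeword of $Q(\mathbf w')$ by a typical noise sequence.

Take the typicality tolerance $\delta$ much smaller than $\epsilon$. Apart from events of vanishing probability, the relay decodes correctly and the true sequence passes the test. A false candidate can pass in two ways:

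- It has the same $Q$ as the source. If it differs exactly on $S$, this has probability $\prod_{A\cap S\ne\emptyset}|\mathcal F|^{-k_A}\le2^{-m(h(S^{\mathrm c})+\epsilon)}$, by (10). The union bound of Appendix B applies.
- It has a different $Q$. Its codeword is then independent of $\mathbf Y_\ell$, and it passes with probability at most $2^{-n(C_\ell-\delta)}$. There are at most $2^{m(h(\{\ell\})+\delta)}$ candidates, and $\kappa C_\ell\ge h(\{\ell\})$.

Both contributions vanish, so a good deterministic code exists.

Finally, send $b$ source blocks in $b+1$ frames, with the relay broadcasting each block while it receives the next. The airtimes and the collision time per source symbol are unchanged, and the length per source symbol grows by the factor $(b+1)/b$. Let $m\to\infty$, then $b\to\infty$ and $\epsilon\to0$. ∎
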